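\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,indentfirst}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Ex}{\mathbb E}
\newcommand{\opt}{\mathit{opt}}

\begin{document}
\title{Optimal Bicriteria Approximation Algorithm for Minimum Submodular Cost Partial Multi-Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the best bicriteria ratio for the \emph{minimum submodular cost partial multi-cover} problem (SCPMC) in the value oracle model.

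In SCPMC, each of $n$ elements has a profit, lies in $f_e$ sets, and is fully covered once $r_e$ of these sets are chosen. One looks for a sub-collection of minimum submodular cost whose fully covered elements carry a fraction $q$ of the total profit. For bounded requirements, earlier algorithms reach the fraction $q-\varepsilon$ with ratio $O(b/\varepsilon)$, where $b=\max_e\binom{f}{r_e}$ and $f=\max_e f_e$.

Let $d=\max_e(f_e-r_e+1)$. For arbitrary requirements and any nonnegative submodular cost, we give a deterministic algorithm which reaches the fraction $q-\varepsilon$ with ratio $d(1-q+\varepsilon)/\varepsilon$. For all fixed $d$, $q$ and $\varepsilon$, any smaller constant ratio needs exponentially many queries. We also give a deterministic $O(\sqrt{dn})$-approximation which reaches the fraction $q$ itself, and show that it is optimal up to a factor $O(\sqrt{\ln n})$ for $d\le n/\ln^2n$. For linear costs the dependence on $d$ disappears: the two ratios become $O(1/\varepsilon)$ and $2\sqrt n+2$.
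\end{abstract}

\section{Introduction}

Three variants of Set Cover meet in the problem of this paper. In \emph{partial cover}, some elements may be left uncovered. In \emph{multi-cover}, an element counts only if it is covered a prescribed number of times. In \emph{submodular cost cover}, sets become cheaper when they are bought together. Shi, Zhang and Du \cite{SZD} combined the three into the \emph{minimum submodular cost partial multi-cover} problem (SCPMC). Its special case with linear cost is the \emph{partial multi-cover} problem (PMC).

Throughout, $n$ is the number of elements and $q$ is the required fraction of the profit. Element $e$ has requirement $r_e$ and lies in $f_e$ sets. We write $f=\max_ef_e$ and $r_{\max}=\max_er_e$. An \emph{$(\varepsilon,\kappa)$-approximation} fully covers a fraction at least $q-\varepsilon$ of the profit, at a cost of at most $\kappa$ times the optimum for the fraction $q$.

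\subsection{Related Work}

For submodular cost set cover, ratio $f$ was obtained by Iwata and Nagano \cite{IN} and by Koufogiannakis and Young \cite{KY}. For full multi-cover, Iyer, Jegelka and Bilmes \cite{IJB} (see also \cite{Iyer}) obtained ratio $\max_e(f_e-r_e+1)$ by threshold rounding. On the negative side, Goel \emph{et al.} \cite{GKTW} proved that ratio $2$ is optimal for submodular cost vertex cover in the oracle model. Svitkina and Fleischer \cite{SF} proved an $\Omega(\sqrt{n/\ln n})$ bound for submodular minimization with a cardinality lower bound.

For SCPMC, the main theorem of \cite{SZD} is a randomized $(\varepsilon,O(b/\varepsilon))$-approximation, where $b=\max_e\binom f{r_e}$. It assumes that $q$ and $r_{\max}$ are constants and that the cost is monotone, and the authors ask whether the last two assumptions can be removed. Later, Shi, Ran, Zhang and Du \cite{SRZD} gave a deterministic algorithm for nonnegative submodular costs which reaches the fraction $(1-\varepsilon)q$ with ratio $b/(q\varepsilon)$. It still needs $r_{\max}$ to be a constant. This is the best bound for SCPMC that we know of.

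For PMC with unit profits, Shi \emph{et al.} \cite{SRZWTD} gave the bicriteria ratio $O(r_{\max}\log^2n/\varepsilon)$. Ran, Zhang, Tang and Du \cite{RZTD} removed the dependence on $r_{\max}$. For constant $q$, they reach the fraction $(1-\varepsilon/(2\log n))q$ with ratio $O(H(\Delta)\log^2n/\varepsilon)$, where $H(\Delta)$ is the harmonic number of the largest set size. Without violating the covering constraint, the same paper gives ratio $O(\sqrt n\log n)$, and Ran \emph{et al.} \cite{RSTZ} give ratio $B+\sqrt{nB}$ with $B=\max_e\binom{f_e}{r_e}$. PMC contains the minimum $k$-union problem. For that special case, ratio $2\sqrt n$ is due to Chlamt\'a\v c \emph{et al.} \cite{CDKKR}, and ratio $O(n^{1/4+\varepsilon})$ to Chlamt\'a\v c, Dinitz and Makarychev \cite{CDM}.

\subsection{Our Contribution}

Put
\[
 d=\max_{e}\,(f_e-r_e+1),\qquad \Lambda=\frac{1-q+\varepsilon}{\varepsilon}.
\]
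We always have $d\le\min\{f,b\}$ and $\Lambda\le1/\varepsilon$. The gap between $d$ and $b$ can be large: if all requirements equal a constant $r$, then $b=\Theta(f^r)$, and if they equal $f/2$, then $b$ is exponential in $f$. All algorithms below are deterministic, run in polynomial time, and allow arbitrary requirements and profits.

\begin{enumerate}
\item SCPMC has an $(\varepsilon,d\Lambda)$-approximation for every nonnegative submodular cost (Theorem~\ref{th:main}). This replaces $b$ by $d$ and removes both assumptions questioned in \cite{SZD} at once.
\item The ratio $d\Lambda$ is optimal, including its leading constant. For all fixed $d,q,\varepsilon$ and every fixed common requirement $r$, any smaller constant needs $2^{\Omega(n)}$ queries, even for randomized algorithms (Theorem~\ref{th:lower1}).
\item SCPMC has an $O(\sqrt{dn})$-approximation with no violation (Theorem~\ref{th:exact}). For fixed $q$ and $r$, and for $d\le n/\ln^2n$ and $0\le\varepsilon\le q/2$, polynomially many queries cannot beat $\Omega(\min\{d/\varepsilon,\sqrt{dn/\ln n}\})$ (Theorem~\ref{th:lower2}). So the whole trade-off between violation and cost is determined up to a factor $O(\sqrt{\ln n})$.
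\item For every $t\in(0,1]$, PMC has an $(\varepsilon,(1+t)\Lambda+O(t^{-1}\log(2/\varepsilon)))$-approximation. It also has a $(2\sqrt n+2)$-approximation with no violation (Theorems~\ref{th:lin1} and~\ref{th:lin2}). These bounds remove all factors $\log n$ and $H(\Delta)$ from those of \cite{RZTD}.
\end{enumerate}

Several of our tools are known. Our covering constraints are a compact form of the knapsack cover inequalities \cite{CFLP}, as used by Bansal, Gupta and Krishnaswamy \cite{BGK} for generalized min-sum set cover. The independent rounding in Section~\ref{sec:lin} also follows \cite{BGK}. For linear costs, a related program appears in \cite{SRZWTD}. Threshold rounding of the Lov\'asz extension is from \cite{IN,IJB}, and our hard cost functions are of the type used in \cite{SF,GKTW}. The main additional ingredient of the algorithms is a bound on how far an element can be from its requirement after thresholding (Lemma~\ref{lem:threshold}). In the lower bound, we pad the instance with free elements so that the losses $d$ and $\Lambda$ multiply exactly.

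Section~\ref{sec:pre} collects definitions and tools. Section~\ref{sec:main} gives the bicriteria algorithm, Section~\ref{sec:exact} the algorithm without violation, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:lin} treats linear costs, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\begin{definition}[SCPMC]
We are given a set $E$ of $n$ elements, a collection $\cS$ of subsets of $E$, and a number $q\in(0,1)$. Each element $e$ has a profit $p_e>0$ and an integer requirement $1\le r_e\le f_e$, where $f_e=|\cS_e|$ and $\cS_e=\{S\in\cS: e\in S\}$. The cost function $\rho:2^{\cS}\to\mathbb Q_{\ge0}$ is submodular, that is,
$\rho(\cF)+\rho(\cG)\ge\rho(\cF\cup\cG)+\rho(\cF\cap\cG)$ for all $\cF,\cG\subseteq\cS$.

The \emph{deficit} of $e$ with respect to $\cF\subseteq\cS$ is
\[
 \delta_e(\cF)=\max\{0,\ r_e-|\cF\cap\cS_e|\}.
\]
Let $\cC(\cF)$ be the set of elements with deficit $0$; they are \emph{fully covered}. Write $p(T)=\sum_{e\in T}p_e$ and $P=p(E)$. We call $\cF$ \emph{$\varepsilon$-feasible} if $p(\cC(\cF))\ge(q-\varepsilon)P$, and \emph{feasible} if it is $0$-feasible. The goal is to find a feasible sub-collection of minimum cost. This cost is denoted by $\opt$.
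\end{definition}

All numbers in the input are rational, and $\rho$ is given by a value oracle whose answers have polynomial length. Two members of $\cS$ may have the same elements; none of our bounds depends on this convention (see Remark~\ref{rem:distinct}). Since $\rho$ is nonnegative, it is subadditive: $\rho(\cF\cup\cG)\le\rho(\cF)+\rho(\cG)$.

\begin{definition}[Lov\'asz extension]
For $x\in[0,1]^{\cS}$, let
\[
 \hat\rho(x)=\int_0^1\rho(\{S: x_S\ge\theta\})\,d\theta .
\]
\end{definition}

The function $\hat\rho$ agrees with $\rho$ on characteristic vectors. If $\rho(\cF)=\sum_{S\in\cF}c(S)$, then $\hat\rho(x)=\sum_Sc(S)x_S$.

\begin{theorem}[\cite{Lovasz,GLS}]\label{th:GLS}
Let $\rho$ be submodular. Then $\rho$ can be minimized in polynomial time. Moreover, $\hat\rho$ is convex, and $\hat\rho(x)$ can be minimized exactly in polynomial time over any explicitly given rational polytope on which $x\in[0,1]^{\cS}$.
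\end{theorem}

The following reduction is the one in \cite{IN}.

\begin{lemma}\label{lem:mono}
It suffices to design algorithms for monotone nondecreasing $\rho$.
\end{lemma}
\begin{proof}
Let $\bar\rho(\cF)=\min\{\rho(\cG):\cF\subseteq\cG\subseteq\cS\}$. This function is nonnegative and monotone. Its value and a minimizer can be computed by Theorem~\ref{th:GLS}. If $\cG_1,\cG_2$ are minimizers for $\cF_1,\cF_2$, then
\[
 \bar\rho(\cF_1)+\bar\rho(\cF_2)\ge\rho(\cG_1\cup\cG_2)+\rho(\cG_1\cap\cG_2)\ge\bar\rho(\cF_1\cup\cF_2)+\bar\rho(\cF_1\cap\cF_2),
\]
so $\bar\rho$ is submodular. Since $\bar\rho\le\rho$, the optimum under $\bar\rho$ is at most $\opt$. Run the algorithm on $\bar\rho$ and replace its output $\cF$ by a minimizer $\cG\supseteq\cF$. Then $\rho(\cG)=\bar\rho(\cF)$ and $\cC(\cG)\supseteq\cC(\cF)$.
\end{proof}

From now on, $\rho$ is monotone. We also need the usual greedy bound for knapsack covering.

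\begin{lemma}\label{lem:knap}
Let $U\subseteq E$, let $0<w_e\le\omega$ for $e\in U$, and let $y\in[0,1]^U$ satisfy $\sum_{e\in U}p_ey_e\ge K$. Sort $U$ by nondecreasing $w_e/p_e$, and let $T$ be the shortest prefix with $p(T)\ge K$. Then $\sum_{e\in T}w_e\le\sum_{e\in U}w_ey_e+\omega$.
\end{lemma}
\begin{proof}
The prefix exists because $p(U)\ge K$. We may assume $T\ne\emptyset$. Let $j$ be its last element, $T'=T\setminus\{j\}$, and $\nu=w_j/p_j$. The number $w_e-\nu p_e$ is nonpositive on $T'$ and nonnegative on $U\setminus T'$. Hence
$\sum_{e\in U}(w_e-\nu p_e)y_e\ge\sum_{e\in T'}(w_e-\nu p_e)$.
As $p(T')<K\le\sum_{e\in U} p_ey_e$, this gives $\sum_{e\in T'}w_e\le\sum_{e\in U}w_ey_e$. Now add $w_j\le\omega$.
\end{proof}

\section{Approximation Algorithm for SCPMC}\label{sec:main}

The natural constraint $\sum_{S\in\cS_e}x_S\ge r_ey_e$ has an unbounded integrality gap \cite{SZD}. The reason is that a single set with $x_S=1$ can pay for $y_e=1/r_e$ by itself. The remedy in \cite{SZD} is to use one variable for each choice of $r_e$ sets containing $e$. This is the origin of both the factor $b$ and the restriction on $r_{\max}$. We keep one variable per set, and let no set contribute more than $y_e$ to element $e$.

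\subsection{Integer Program and Convex Relaxation}

Consider the program
\begin{equation}\label{eq:cp}
\begin{aligned}
 \min\quad&\hat\rho(x)\\
 \text{s.t.}\quad&\textstyle\sum_{e\in E}p_ey_e\ge qP,\\
 &\textstyle\sum_{S\in\cS_e}z_{eS}\ge r_ey_e&&\text{for }e\in E,\\
 &0\le z_{eS}\le x_S,\quad z_{eS}\le y_e&&\text{for }e\in E,\ S\in\cS_e,\\
 &x\in[0,1]^{\cS},\quad y\in[0,1]^E.
\end{aligned}
\end{equation}
With integral variables this is exactly SCPMC. Indeed, a feasible $\cF$ gives the solution in which $x$ and $y$ are the characteristic vectors of $\cF$ and $\cC(\cF)$, and $z_{eS}=x_Sy_e$. Conversely, in an integral solution every element with $y_e=1$ is fully covered. So the optimal value of \eqref{eq:cp} is at most $\opt$. The program has polynomial size for any requirements, and it can be solved by Theorem~\ref{th:GLS}.

Call $(x,y,z)$ \emph{admissible} if it satisfies all constraints of \eqref{eq:cp} except possibly the first.

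\begin{lemma}\label{lem:kc}
If $(x,y,z)$ is admissible, then for all $e\in E$ and $\cF\subseteq\cS$,
\[
 \sum_{S\in\cS_e\setminus\cF}x_S\ge\delta_e(\cF)\,y_e .
\]
\end{lemma}
\begin{proof}
The left side is nonnegative, and it is at least
\[
 \sum_{S\in\cS_e\setminus\cF}z_{eS}\ge r_ey_e-\sum_{S\in\cS_e\cap\cF}z_{eS}\ge(r_e-|\cS_e\cap\cF|)\,y_e.\qedhere
\]
\end{proof}

\subsection{Rounding Algorithm}

For $\lambda\ge1$, write $\cF_\lambda(x)=\{S\in\cS: x_S\ge1/\lambda\}$. The algorithm uses a single threshold.

\begin{algorithm}[ht]
\caption{Bicriteria algorithm for SCPMC}\label{alg:1}
\textbf{Input:} An SCPMC instance and a number $\varepsilon\in(0,q)$.

\textbf{Output:} An $\varepsilon$-feasible sub-collection.
\begin{algorithmic}[1]
\STATE Compute an optimal solution $(x,y,z)$ of \eqref{eq:cp}.
\STATE Return $\cF_{d\Lambda}(x)$, where $\Lambda=(1-q+\varepsilon)/\varepsilon$.
\end{algorithmic}
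\end{algorithm}

\subsection{Approximation Analysis}

\begin{lemma}\label{lem:threshold}
Let $(x,y,z)$ be admissible, $\lambda\ge1$, and $\cF=\cF_\lambda(x)$. Then $\rho(\cF)\le\lambda\hat\rho(x)$. Every element $e$ with deficit $\delta=\delta_e(\cF)\ge1$ satisfies
\begin{equation}\label{eq:deficit}
 \lambda y_e<1+\frac{d-1}{\delta}.
\end{equation}
In particular, $\cF$ fully covers every element with $\lambda y_e\ge d$.
\end{lemma}
\begin{proof}
For $\theta\le1/\lambda$, the collection $\{S:x_S\ge\theta\}$ contains $\cF$. Since $\rho$ is monotone and nonnegative, $\hat\rho(x)\ge\rho(\cF)/\lambda$.

Suppose $\delta\ge1$. The number of sets in $\cS_e\setminus\cF$ is $f_e-r_e+\delta$, which lies between $1$ and $d-1+\delta$. Each of these sets has $x_S<1/\lambda$. By Lemma~\ref{lem:kc}, $\delta y_e<(d-1+\delta)/\lambda$, which is \eqref{eq:deficit}. Finally, the right side of \eqref{eq:deficit} is at most $d$.
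\end{proof}

\begin{theorem}\label{th:main}
For arbitrary covering requirements and any nonnegative submodular cost, SCPMC has a deterministic polynomial-time
\[
 \Bigl(\varepsilon,\ \frac{d\,(1-q+\varepsilon)}{\varepsilon}\Bigr)\text{-approximation}
\]
for every $\varepsilon\in(0,q)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mono}, it is enough to analyze Algorithm~\ref{alg:1} for monotone $\rho$. By Lemma~\ref{lem:threshold}, the output costs at most $d\Lambda\cdot\opt$, and every element which is not fully covered has $y_e<1/\Lambda$. Let $uP$ be the total profit of these elements. Then
\[
 (1-q)P\ge\sum_{e\in E}p_e(1-y_e)\ge uP\Bigl(1-\frac1\Lambda\Bigr)=uP\,\frac{1-q}{1-q+\varepsilon}.
\]
Hence $u\le1-q+\varepsilon$, and the output is $\varepsilon$-feasible.
\end{proof}

\begin{remark}
Suppose that several groups of elements each have their own target $q_j$ and tolerance $\varepsilon_j$. Put one profit constraint per group into \eqref{eq:cp}. The same proof gives ratio $d\max_j(1-q_j+\varepsilon_j)/\varepsilon_j$, whatever the number of groups.
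\end{remark}

\section{Approximation Algorithm without Violation}\label{sec:exact}

To reach the profit $qP$, we apply a threshold and then repair some of the remaining elements one at a time. An element with a large deficit is expensive to repair, but by \eqref{eq:deficit} its value $y_e$ is small. We show that these two effects cancel. In this section,
\[
 s=\sqrt{d-1}.
\]
Square roots occur only in comparisons, which can be decided exactly in polynomial time.

For $e\in E$, let $L_e$ be the minimum of $\hat\rho(x)$ over all admissible $(x,y,z)$ with $y_e=1$. Let $c_e$ be the $r_e$-th smallest of the numbers $\rho(\{S\})$, $S\in\cS_e$. Put $a_e=\max\{L_e,c_e\}$. These numbers can be computed in polynomial time. If $\cF$ fully covers $e$, then its integral solution shows $\rho(\cF)\ge L_e$, and monotonicity shows $\rho(\cF)\ge c_e$. Thus
\begin{equation}\label{eq:ae}
 \rho(\cF)\ge a_e\quad\text{for every }e\in\cC(\cF).
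\end{equation}

\begin{lemma}\label{lem:repair}
Given $\cF$ and an element $e$ with $\delta=\delta_e(\cF)\ge1$, one can find in polynomial time a sub-collection $\cR_e$ such that $\cF\cup\cR_e$ fully covers $e$ and
\[
 \rho(\cR_e)\le\min\{\delta,\,1+2s\}\,a_e .
\]
\end{lemma}
\begin{proof}
We give two constructions and keep the cheaper one.

Among the $r_e$ sets of $\cS_e$ with the smallest values $\rho(\{S\})$, at least $\delta$ lie outside $\cF$. Take $\delta$ of them. By subadditivity they cost at most $\delta a_e$.

For the second construction, let $(x,y,z)$ attain $L_e$, and let $\cG=\cF_{1+s}(x)$. By Lemma~\ref{lem:threshold}, $\rho(\cG)\le(1+s)a_e$. If $\cG$ fully covers $e$, take $\cG$. Otherwise let $\delta'=\delta_e(\cG)\ge1$. Inequality \eqref{eq:deficit} reads $1+s<1+s^2/\delta'$, so $s>0$ and $\delta'<s$. Applying the first construction to $\cG$ completes it at an extra cost of at most $sa_e$.
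\end{proof}

\begin{algorithm}[ht]
\caption{Algorithm for SCPMC without violation}\label{alg:2}
\textbf{Input:} An SCPMC instance.

\textbf{Output:} A feasible sub-collection.
\begin{algorithmic}[1]
\STATE Compute $a_e$ for all $e\in E$, and set $\lambda\leftarrow(1+s)\sqrt n$.
\FOR{each $G\in\{a_e:e\in E\}$}
\STATE Solve \eqref{eq:cp} with the extra constraints $y_e=0$ whenever $a_e>G$. If there is no solution, go to the next $G$.
\STATE $\cF\leftarrow\cF_\lambda(x)$ and $U\leftarrow\{e\notin\cC(\cF):a_e\le G\}$.
\STATE $w_e\leftarrow\min\{\delta_e(\cF),1+2s\}$ for $e\in U$.
\STATE Compute $T\subseteq U$ by Lemma~\ref{lem:knap}, with $K=qP-p(\cC(\cF))$.
\STATE Record $\cF\cup\bigcup_{e\in T}\cR_e$, with $\cR_e$ from Lemma~\ref{lem:repair}.
\ENDFOR
\STATE Return the cheapest recorded sub-collection.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:exact}
For arbitrary covering requirements and any nonnegative submodular cost, a feasible solution of SCPMC of cost at most
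\[
 2\bigl(1+\sqrt{d-1}\bigr)\bigl(1+\sqrt n\bigr)\,\opt=O(\sqrt{dn})\,\opt
\]
can be found in deterministic polynomial time.
\end{theorem}
\begin{proof}
We analyze Algorithm~\ref{alg:2} for monotone $\rho$. In each iteration, the elements outside $\cC(\cF)\cup U$ have $y_e=0$. So $\sum_{e\in U}p_ey_e\ge K$, and Lemma~\ref{lem:knap} applies. The recorded sub-collection fully covers $\cC(\cF)\cup T$ and is therefore feasible.

Let $\cF^*$ be an optimal solution, and consider the iteration with $G=\max\{a_e:e\in\cC(\cF^*)\}$. By \eqref{eq:ae}, $G\le\opt$. The integral solution given by $\cF^*$ satisfies the extra constraints, so $\hat\rho(x)\le\opt$ and $\rho(\cF)\le\lambda\cdot\opt$.

For $e\in U$ we have both $w_e\le1+2s$ and $w_e\le\delta_e(\cF)$. Hence \eqref{eq:deficit} gives
\[
 \lambda w_ey_e\le w_e+s^2\,\frac{w_e}{\delta_e(\cF)}\le1+2s+s^2=(1+s)^2 .
\]
By Lemma~\ref{lem:knap}, $\sum_{e\in T}w_e\le n(1+s)^2/\lambda+1+2s$. Each $\cR_e$ costs at most $w_eG$. By subadditivity, the recorded sub-collection costs at most
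\[
 \Bigl(\lambda+\frac{n(1+s)^2}{\lambda}+1+2s\Bigr)\opt=\bigl(2(1+s)\sqrt n+1+2s\bigr)\opt ,
\]
which is within the stated bound.
\end{proof}

\section{Lower Bounds for SCPMC}\label{sec:lower}

The bounds in this section count oracle queries only and need no complexity assumption.

\subsection{Hard Instances}

Take integers $d,r\ge1$, put $f=d+r-1$, and let $0\le\varepsilon<q<1$. For positive integers $n,\alpha,\beta$, define
\[
 g=\lfloor(q-\varepsilon)n\rfloor-\alpha-1,\qquad N=n-g,\qquad k=\lceil qn\rceil+1-g .
\]
We will take $n$ large and $\alpha$ small enough that $g\ge0$ and $k\le N$. Directly from the definitions, $k\ge1$ and
\begin{equation}\label{eq:kN}
 \frac kN\le\frac{\varepsilon n+\alpha+4}{(1-q+\varepsilon)n}.
\end{equation}

There are $n$ elements, each with profit $1$ and requirement $r$. Each element lies in $f$ sets of its own, which contain no other element. Declare $N$ of the elements \emph{hard}. For each hard element, choose $d$ of its sets and call them its \emph{block}. Let $\cV$ be the union of all blocks. Sets outside $\cV$ will be free of charge. They fully cover the $g$ elements which are not hard, and they leave each hard element with deficit exactly $1$.

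Call $\cR\subseteq\cV$ a \emph{selection} if it consists of $k$ sets from $k$ different blocks. For $\cF\subseteq\cS$ and $\cY=\cF\cap\cV$, define
\[
 \rho_*(\cF)=\min\{\alpha,|\cY|\},\qquad
 \rho_{\cR}(\cF)=\min\bigl\{\alpha,\ |\cY\setminus\cR|+\min\{\beta,|\cY\cap\cR|\}\bigr\}.
\]
Both are rank functions of truncated partition matroids, so they are nonnegative, monotone and submodular. We use two properties.

\begin{itemize}
\item[(a)] Under $\rho_{\cR}$ we have $\opt\le\beta$. Indeed, $\cR\cup(\cS\setminus\cV)$ fully covers $g+k\ge qn+1$ elements.
\item[(b)] Every $\varepsilon$-feasible $\cF$ has $\rho_*(\cF)=\alpha$. Indeed, it fully covers at least $(q-\varepsilon)n-g\ge\alpha+1$ hard elements, and it contains a set from the block of each.
\end{itemize}

\subsection{Query Complexity}

We use the Chernoff bound in the following form. If $Z$ is a sum of independent $0$--$1$ variables with $\Ex Z\le\mu$, and $0<\tau\le1$, then $\Pr[Z\ge(1+\tau)\mu]\le\exp(-\tau^2\mu/3)$.

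\begin{lemma}\label{lem:hide}
Let $0<\tau\le1$, $\mu\ge\alpha k/(dN)$ and $\beta\ge(1+\tau)\mu$. For every randomized algorithm making at most $Q$ queries, there is a selection $\cR$ such that, under $\rho_{\cR}$, the algorithm returns an $\varepsilon$-feasible sub-collection of cost less than $\alpha$ with probability at most
\[
 (Q+1)(N+1)\exp(-\tau^2\mu/3).
\]
\end{lemma}
\begin{proof}
Let $\cR$ be a uniformly random selection. Fix $\cF\subseteq\cS$, and fix $\cY'\subseteq\cF\cap\cV$ of size $\rho_*(\cF)\le\alpha$. If $|\cY'\cap\cR|\le\beta$, then
\[
 \rho_*(\cF)\ge\rho_{\cR}(\cF)\ge\rho_{\cR}(\cY')=|\cY'|=\rho_*(\cF).
\]
So the two functions can differ at $\cF$ only if $|\cY'\cap\cR|>\beta$.

Form $\cR'$ by activating each block independently with probability $k/N$ and taking a uniformly random set from each active block. The number of active blocks is binomial with mode $k$, so it equals $k$ with probability at least $1/(N+1)$. Conditioned on this event, $\cR'$ is distributed as $\cR$. Moreover, $|\cY'\cap\cR'|$ is a sum of independent $0$--$1$ variables, one for each block, with mean $|\cY'|k/(dN)\le\mu$. Therefore
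\begin{equation}\label{eq:differ}
 \Pr[\rho_{\cR}(\cF)\ne\rho_*(\cF)]\le(N+1)\exp(-\tau^2\mu/3).
\end{equation}

Now fix the random bits of the algorithm and run it under $\rho_*$. Its queries and its output are at most $Q+1$ sub-collections, none of which depends on $\cR$. If $\rho_{\cR}$ agrees with $\rho_*$ on all of them, then the run under $\rho_{\cR}$ is the same. In that case, by (b), the output is either not $\varepsilon$-feasible or costs $\alpha$. Apply \eqref{eq:differ} and a union bound, and average over the random bits. The bound then holds on average over $\cR$, hence for some $\cR$.
\end{proof}

\begin{theorem}\label{th:lower1}
Fix integers $d,r\ge1$, numbers $0<\varepsilon<q<1$, and a constant $0<\kappa<d(1-q+\varepsilon)/\varepsilon$. Any algorithm which gives an $(\varepsilon,\kappa)$-approximation for SCPMC with probability at least $1/2$ makes $2^{\Omega(n)}$ queries in the worst case. This holds already for unit profits, $r_e\equiv r$, $f_e\equiv d+r-1$, and a matroid rank function as the cost.
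\end{theorem}
\begin{proof}
Choose a constant $\tau\in(0,q-\varepsilon)$ so small that
\[
 \kappa<\frac{d(1-q+\varepsilon)}{(1+\tau)(\varepsilon+2\tau)} .
\]
Set
\[
 \alpha=\lfloor\tau n\rfloor,\qquad \mu=\frac{\alpha(\varepsilon+2\tau)}{d(1-q+\varepsilon)},\qquad\beta=\lceil(1+\tau)\mu\rceil .
\]
For large $n$ we have $g\ge0$ and $k\le N$, and \eqref{eq:kN} gives $\mu\ge\alpha k/(dN)$. Since $\mu=\Theta(n)$, we also have $\kappa\beta<\alpha$ for large $n$. By (a), a successful run under any $\rho_{\cR}$ returns an $\varepsilon$-feasible sub-collection of cost less than $\alpha$. Lemma~\ref{lem:hide} then gives
\[
 Q+1\ge\frac{\exp(\tau^2\mu/3)}{2(n+1)}=2^{\Omega(n)}.\qedhere
\]
\end{proof}

The next theorem lets $d$ and $\varepsilon$ depend on $n$. For $\varepsilon=0$ we read $d/\varepsilon$ as $\infty$.

\begin{theorem}\label{th:lower2}
Fix $r\ge1$, $q\in(0,1)$ and $A\ge1$. There is a constant $c>0$ such that the following holds for all large $n$, all $1\le d\le n/\ln^2n$ and all $0\le\varepsilon\le q/2$. No algorithm making at most $n^A$ queries gives, with probability at least $1/2$, an
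\[
 \Bigl(\varepsilon,\ c\,\min\Bigl\{\frac d\varepsilon,\ \sqrt{\frac{dn}{\ln n}}\Bigr\}\Bigr)\text{-approximation}
\]
on all instances with $n$ elements, $r_e\equiv r$ and $f_e\equiv d+r-1$.
\end{theorem}
\begin{proof}
Set $\tau=1$ and
\[
 \alpha=\bigl\lceil\sqrt{dn\ln n}\,\bigr\rceil,\qquad
 \mu=\frac{\alpha\varepsilon/d+(3A+9)\ln n}{1-q},\qquad\beta=\lceil2\mu\rceil .
\]
Since $\alpha\le n/\sqrt{\ln n}+1$, we have $g\ge0$ and $k\le N$ for large $n$. Also $\alpha\ge4$ and $\alpha^2\le4dn\ln n$. So \eqref{eq:kN} gives
\[
 \frac{\alpha k}{dN}\le\frac{\alpha(\varepsilon n+2\alpha)}{d(1-q)n}\le\frac{\alpha\varepsilon/d+8\ln n}{1-q}\le\mu .
\]
The probability in Lemma~\ref{lem:hide} is at most $(n^A+1)(n+1)n^{-A-3}<1/2$. By (a), no ratio below $\alpha/\beta$ can be achieved. Finally, $\beta\le3\mu$, and so
\[
 \frac\beta\alpha\le\frac3{1-q}\Bigl(\frac\varepsilon d+(3A+9)\sqrt{\frac{\ln n}{dn}}\Bigr).
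\]
Hence any $c<(1-q)/(9A+30)$ works.
\end{proof}

\begin{remark}\label{rem:distinct}
The sets in these instances can be made pairwise distinct. Split the elements into groups of at most $d$. For each group and each $j\le f$, add a new element with requirement $1$ to the $j$-th set of every member of the group. Give the new elements total profit $1$. This does not change $d$, and for fixed $r$ and $d\le n$ it adds only $O(n)$ elements. Properties (a) and (b) each have one unit of profit to spare, so they remain true.
\end{remark}

\section{Approximation Algorithms for PMC}\label{sec:lin}

Now let $\rho(\cF)=c(\cF)=\sum_{S\in\cF}c(S)$ with $c\ge0$. Here independent rounding removes the dependence on $d$, which by Section~\ref{sec:lower} is impossible for submodular costs. Given an admissible $(x,y,z)$ and $\lambda\ge1$, let $\cX$ contain each set $S$ independently with probability $\min\{1,\lambda x_S\}$.

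\begin{lemma}\label{lem:indep}
We have $\Ex[c(\cX)]\le\lambda\sum_Sc(S)x_S$, and $\Pr[e\notin\cC(\cX)]\le\exp(1-\lambda y_e)$ for every $e\in E$.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, put $u=\lambda y_e$. The collection $\cF=\cF_\lambda(x)$ is always contained in $\cX$. So we may assume $u>1$ and $\delta=\delta_e(\cF)\ge1$. Let $Z=|\cX\cap(\cS_e\setminus\cF)|$. Sets outside $\cF$ are taken with probability $\lambda x_S$, so $\Ex Z\ge u\delta$ by Lemma~\ref{lem:kc}. By Markov's inequality and independence,
\begin{align*}
 \Pr[Z\le\delta-1]&\le u^{\delta-1}\Ex[u^{-Z}]\le u^{\delta-1}\exp\bigl(-(1-1/u)\Ex Z\bigr)\\
 &\le\bigl(u\exp(1-u)\bigr)^{\delta-1}\exp(1-u)\le\exp(1-u).
\end{align*}
The last step uses $u\exp(1-u)\le1$.
\end{proof}

After the choices for some sets have been fixed, the distribution of $|\cX\cap\cS_e|$ can be computed exactly by dynamic programming over the sets of $\cS_e$. Hence all conditional expectations used below are computable in polynomial time.

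\begin{theorem}\label{th:lin1}
Let $0<\varepsilon<q$, $0<t\le1$ and $\ell=\lceil\log_2(2/\varepsilon^2)\rceil$. Then PMC has a deterministic polynomial-time $(\varepsilon,(1+t)\Lambda+4\ell/t)$-approximation. For $t=1$, the ratio is $O(1/\varepsilon)$.
\end{theorem}
\begin{proof}
If the sets of cost zero form a feasible solution, return them. Otherwise try every positive value $G$ of $c$, and return the cheapest of the sub-collections constructed below.

Solve \eqref{eq:cp} with $x_S=0$ whenever $c(S)>G$, skipping $G$ if there is no solution. Put $M=\max\{G,\sum_Sc(S)x_S\}$. When $G$ is the largest cost of a set in an optimal solution, we have $M\le\opt$. Take $\lambda=\Lambda+\ell$ and define
\[
 W(\cX)=\prod_{S\in\cX}\Bigl(1+\frac{t\,c(S)}M\Bigr),\qquad
 \Phi(\cX)=\frac{p(\cC(\cX))}P-2^{-\ell}\,\frac{W(\cX)}{\overline W},
\]
where $\overline W=\Ex[W(\cX)]$. By independence, $\overline W\le\exp(t\lambda)$.

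The function $1-\exp(1-\lambda y)$ is concave and vanishes at $y=1/\lambda$. Comparing it with its chord on $[1/\lambda,1]$, Lemma~\ref{lem:indep} gives
\[
 \Pr[e\in\cC(\cX)]\ge\bigl(1-\exp(1-\lambda)\bigr)\frac{\lambda y_e-1}{\lambda-1}.
\]
For $y_e<1/\lambda$ this holds too, since the right side is negative. Multiply by $p_e/P$ and sum. As $\frac{\lambda q-1}{\lambda-1}=q-\frac{1-q}{\lambda-1}\le1$, we get
\[
 \Ex[\Phi(\cX)]\ge q-\frac{1-q}{\lambda-1}-\exp(1-\lambda)-2^{-\ell}.
\]
Here $\frac{1-q}{\lambda-1}\le\frac{1-q}\Lambda=\varepsilon-\frac\varepsilon\Lambda\le\varepsilon-\varepsilon^2$, and $\exp(1-\lambda)\le2^{-\ell}\le\varepsilon^2/2$. So $\Ex[\Phi(\cX)]\ge q-\varepsilon$.

By the method of conditional expectations, find an outcome $\cX$ of positive probability with $\Phi(\cX)\ge q-\varepsilon$. It is $\varepsilon$-feasible. Since $\Phi(\cX)>0$, it also satisfies $W(\cX)\le2^\ell\,\overline W\le\exp(\ell+t\lambda)$. Every $S\in\cX$ has $c(S)\le M$, and $\ln(1+v)\ge v/(1+t)$ for $0\le v\le t$. Therefore
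\[
 \frac t{1+t}\cdot\frac{c(\cX)}M\le\ln W(\cX)\le\ell+t\lambda .
\]
This gives $c(\cX)\le\bigl((1+t)\Lambda+(1+t)^2\ell/t\bigr)M$, and $(1+t)^2\le4$.
\end{proof}

\begin{theorem}\label{th:lin2}
A feasible solution of PMC of cost at most $(2\sqrt n+2)\,\opt$ can be found in deterministic polynomial time.
\end{theorem}
\begin{proof}
In this proof, let $a_e$ be the total cost of the $r_e$ cheapest sets of $\cS_e$. Then \eqref{eq:ae} still holds. As in Algorithm~\ref{alg:2}, try every $G\in\{a_e:e\in E\}$, solve \eqref{eq:cp} with $y_e=0$ whenever $a_e>G$, and keep the cheapest result. For one of these choices, both $G$ and the value of the program are at most $\opt$. We bound the cost for that choice.

Take $\lambda=\lceil\sqrt n\,\rceil$ and
\[
 \Psi(\cX)=c(\cX)+G\sum_{e\notin\cC(\cX)}y_e .
\]
Since $y\exp(1-\lambda y)\le1/\lambda$, Lemma~\ref{lem:indep} gives $\Ex[\Psi(\cX)]\le(\lambda+n/\lambda)\opt\le(2\sqrt n+1)\opt$. By conditional expectations, find $\cX$ with $\Psi(\cX)$ at most its mean.

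Apply Lemma~\ref{lem:knap} with $U=\{e\notin\cC(\cX):a_e\le G\}$, $w\equiv1$ and $K=qP-p(\cC(\cX))$. It gives $T\subseteq U$ with $p(T)\ge K$ and $|T|\le\sum_{e\in U}y_e+1$. For each $e\in T$, add the $r_e$ cheapest sets of $\cS_e$. The result is feasible, and it costs at most $\Psi(\cX)+G\le(2\sqrt n+2)\opt$.
\end{proof}

\section{Conclusion}\label{sec:con}

For fixed parameters, the approximation threshold of SCPMC with violation $\varepsilon$ is exactly $d(1-q+\varepsilon)/\varepsilon$ in the value oracle model. A deterministic algorithm attains it with no restriction on the requirements and no monotonicity assumption. Without violation, the same convex program gives ratio $O(\sqrt{dn})$.

Two questions remain. The first is to close the gap of order $\sqrt{\ln n}$ between Theorems~\ref{th:exact} and~\ref{th:lower2}. The second concerns linear costs, to which our lower bounds do not apply. We do not claim that Theorems~\ref{th:lin1} and~\ref{th:lin2} are optimal. In particular, can the exponent $1/2$ for PMC be lowered, as it can for minimum $k$-union?

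\end{document}
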